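\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,bm,cite}

\title{A Short Proof of the Capacity of a Class of\\ Diamond Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}

\begin{document}
\maketitle

\begin{abstract}
Kang and Ulukus determined the capacity of the finite-alphabet diamond channel in which one relay observes the input through a memoryless channel, the other observes the input without noise, and both reach the receiver over separate rate-limited links. We give a short, self-contained proof of their theorem. The achievability draws only one codebook, an ordinary point-to-point one, and needs no covering lemma, Markov lemma or time sharing. The noisy relay samples the test channel exactly, both relays send random labels, and the codewords are found afterwards by counting the inputs that the receiver recovers. The converse keeps the auxiliary variables of Kang and Ulukus and rests on two telescoping sums and one chain rule. We also prove cardinality bounds that are smaller than theirs.
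\end{abstract}

\section{Problem Statement and the Result}
In a diamond channel, a model due to Schein \cite{Schein}, a transmitter reaches a receiver only through two parallel relays. We consider the case described in \cite[Section 3.5]{Schein}. The noiseless relay sees the channel input $X$, and the noisy relay sees an output $Y$. Each has its own link to the receiver, of rate $R_1$ for the noisy relay and $R_2$ for the noiseless one. Kang and Ulukus \cite{KU} found the capacity and showed that it is attained by combining decode-and-forward (DAF) with compress-and-forward (CAF). Lee and Chung \cite{LC} gave a second proof as part of their treatment of tree networks. Our purpose is to give a simpler proof. Section \ref{remarks} compares it with these two and credits the ideas that it borrows.

Let $p(y|x)$ be a memoryless channel with finite alphabets $\mathcal{X}$ and $\mathcal{Y}$, and write $[m]=\{1,\dots,m\}$. A code of length $n$ consists of an encoder, two relay maps and a decoder,\footnote{The formal definition in \cite{KU} writes $h$ as a function of the message, but the description of the channel and both halves of the proof there treat it as a function of $X^n$, as we do. The two conventions agree when $f$ is injective. If $h$ could separate messages with the same codeword, (\ref{c1}) would already fail for $|\mathcal{X}|=1$.}
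\begin{equation}
f:[M]\to\mathcal{X}^n,\quad g:\mathcal{Y}^n\to[|g|],\quad h:\mathcal{X}^n\to[|h|],\quad \varphi:[|g|]\times[|h|]\to[M]
\end{equation}
For a message $W$ uniform on $[M]$, the input is $X^n=f(W)$ and the error probability is $P_e=\Pr\{\varphi(g(Y^n),h(X^n))\ne W\}$. A triple $(R,R_1,R_2)$ of nonnegative rates is achievable if, for all $\epsilon,\eta>0$ and all large $n$, some code has $P_e\le\epsilon$ and
\begin{equation}
\ln M\ge n(R-\eta),\qquad \ln|g|\le n(R_1+\eta),\qquad \ln|h|\le n(R_2+\eta)\label{rates}
\end{equation}
For a distribution on finite alphabets of the form
\begin{equation}
p(u,x,y,z)=p(u,x)p(y|x)p(z|u,y)\label{form}
\end{equation}
we abbreviate
\begin{equation}
a\triangleq I(U;Y)+H(X|U),\qquad b\triangleq I(Z;Y|U,X),\qquad c\triangleq H(X|U,Z)
\end{equation}

\begin{Theo}[Kang and Ulukus \cite{KU}]\label{main}
The triple $(R,R_1,R_2)$ is achievable if and only if
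\begin{align}
R&\le a\label{c1}\\
R_1&\ge b\label{c2}\\
R_2&\ge c\label{c3}\\
R_1+R_2&\ge R+b\label{c4}
\end{align}
for some distribution of the form (\ref{form}). The alphabets may be taken to satisfy
\begin{equation}
|\mathcal{U}|\le|\mathcal{X}|+3,\qquad |\mathcal{Z}|\le|\mathcal{Y}|+2\label{card}
\end{equation}
\end{Theo}

The bounds (\ref{card}) imply those stated in \cite{KU}, namely $|\mathcal{U}|\le|\mathcal{X}|+4$, $|\mathcal{Z}|\le|\mathcal{U}||\mathcal{Y}|+3$ and $|\mathcal{Z}|\le|\mathcal{X}||\mathcal{Y}|+4|\mathcal{X}|+3$. Apart from basic properties of entropy, the proof uses only the weak law of large numbers, the inequalities of Markov and Fano, and Carath\'eodory's theorem.

\section{The Achievability}\label{ach}
Fix a distribution (\ref{form}) and rates satisfying (\ref{c1}), (\ref{c3}) and (\ref{c4}). Fix also $\delta>0$ and $0<\epsilon<1/2$. We first build relays and a receiver that recover a random channel input. The code will consist of inputs that they recover reliably.

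Bold letters denote sequences of length $n$, and $p$ is extended to sequences as a product. A tuple made of some of $\bu,\bx,\by,\bz$ is \emph{typical} if it has positive probability and
\begin{equation}
e^{-n(H(S|T)+\delta)}\le p(\bm{s}|\bm{t})\le e^{-n(H(S|T)-\delta)}\label{typ}
\end{equation}
for all disjoint subtuples $\bm{s},\bm{t}$. Here $S,T$ are the corresponding variables, and $\bm{t}$ may be empty. By the weak law of large numbers, a tuple drawn from $p$ is typical with probability tending to $1$. Summing the lower bound over $\bm{s}$ shows that, for every $\bm{t}$,
\begin{equation}
|\{\bm{s}:(\bm{s},\bm{t})\text{ is typical}\}|\le e^{n(H(S|T)+\delta)}\label{count}
\end{equation}

The noisy relay will use the following well-known sampling rule \cite{LE,LA}.

\begin{Lem}\label{race}
Let $q$ be a distribution on a finite set, and give each element $z$ an independent exponential variable $\xi_z$ of mean $1$. Let the \emph{winner} $Z^*$ minimize $\xi_z/q(z)$ over the support of $q$. Then $Z^*$ has distribution $q$, and $\Pr\{\xi_{Z^*}>t\,q(Z^*)\}=e^{-t}$ for $t\ge0$.
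\end{Lem}

\noindent\emph{Proof}: The ratio $\xi_z/q(z)$ is exponential with rate $q(z)$, so
\begin{equation}
\Pr\{Z^*=z,\ \xi_z>t\,q(z)\}=\int_t^\infty q(z)e^{-q(z)s}\prod_{z'\ne z}e^{-q(z')s}\,ds=q(z)e^{-t}
\end{equation}
Setting $t=0$ gives the first claim, and summing over $z$ gives the second. \hfill$\Box$

\medskip
\emph{Random choices}: Let
\begin{equation}
N=\lceil e^{n(I(U;Y)-3\delta)}\rceil,\quad |g|=\lceil e^{nR_1}\rceil,\quad |h|=\lceil e^{n(R_2+4\delta)}\rceil,\quad |k|=\lceil e^{n(a-R)}\rceil
\end{equation}
Draw all of the following independently:
\begin{itemize}
\item sequences $\bu_1,\dots,\bu_N$ from $p(\bu)$;
\item an exponential variable $\xi_{\bz}$ of mean $1$ for each $\bz\in\mathcal{Z}^n$;
\item a uniform label $\gamma(j,\bz)\in[|g|]$ for each $j\in[N]$ and $\bz\in\mathcal{Z}^n$;
\item uniform labels $h(\bx)\in[|h|]$ and $k(\bx)\in[|k|]$ for each $\bx\in\mathcal{X}^n$.
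\end{itemize}

\emph{Processing at the noisy relay}: Given $\by$, let $\hat{\jmath}$ be the least $j$ for which $(\bu_j,\by)$ is typical, or $1$ if there is none. Let $\hat{\bz}$ be the winner for $q=p(\cdot|\bu_{\hat{\jmath}},\by)$, with ties broken in a fixed order. The relay sends $g(\by)=\gamma(\hat{\jmath},\hat{\bz})$.

\emph{Processing at the noiseless relay}: Given $\bx$, the relay sends $h(\bx)$. For now the receiver is also told $k(\bx)$. This label will be constant on the final code.

\emph{Decoding}: With $\theta=e^{-n(H(Z|U,Y)-2\delta)}$, the receiver forms the list
\begin{equation}
\mathcal{L}=\{(j,\bx,\bz):(\bu_j,\bx,\bz)\text{ is typical and }\xi_{\bz}\le\theta\}
\end{equation}
It picks the first triple in $\mathcal{L}$ whose labels $\gamma(j,\bz),h(\bx),k(\bx)$ are the received ones, and outputs its $\bx$. If there is no such triple, it outputs a fixed sequence. The factorization (\ref{form}) gives $H(X,Z|U)-H(Z|U,Y)=H(X|U)+b$. Using (\ref{count}), $\Pr\{\xi_{\bz}\le\theta\}\le\theta$ and $N\le2e^{nI(U;Y)}$, we obtain
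\begin{equation}
\mathbb{E}|\mathcal{L}|\le N e^{n(H(X,Z|U)+\delta)}\,\theta\le 2e^{n(a+b+3\delta)}\label{list}
\end{equation}

\emph{Probability of error}: Choose $J$ uniformly from $[N]$, send $\bX\sim p(\cdot|\bu_J)$, and let $\bY$ be the channel output. Call the transmission a \emph{success} if $(\bu_J,\bX)$ is typical, $\hat{\jmath}=J$, and the receiver outputs $\bX$. Let $\bZ$ be the winner for $q=p(\cdot|\bu_J,\bY)$. The variables $\xi_{\bz}$ are independent of $(\bu_J,\bX,\bY)$, so by Lemma \ref{race} the tuple $(\bu_J,\bX,\bY,\bZ)$ has \emph{exactly} the product distribution $p$. Consider the events
\begin{itemize}
\item[$E_1$:] $(\bu_J,\bX,\bY,\bZ)$ is not typical, or $\xi_{\bZ}>e^{n\delta}p(\bZ|\bu_J,\bY)$;
\item[$E_2$:] $(\bu_j,\bY)$ is typical for some $j\ne J$;
\item[$E_3$:] some $(j,\bx,\bz)\in\mathcal{L}$ with $\bx\ne\bX$ has the same three labels as $(J,\bX,\bZ)$.
\end{itemize}
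Outside $E_1\cup E_2$ we have $(\hat{\jmath},\hat{\bz})=(J,\bZ)$. We also have $\xi_{\bZ}\le\theta$ by (\ref{typ}), so $(J,\bX,\bZ)\in\mathcal{L}$. The transmission therefore succeeds unless one of the three events occurs.

The law of large numbers and Lemma \ref{race} give $\Pr(E_1)\to0$. For $j\ne J$, the sequence $\bu_j$ is independent of $\bY$, so (\ref{typ}) and (\ref{count}) give
\begin{equation}
\Pr(E_2)\le(N-1)\,e^{n(H(U|Y)+\delta)}e^{-n(H(U)-\delta)}\le e^{-n\delta}
\end{equation}
For $E_3$, condition on everything except the labels, and consider the triples in $\mathcal{L}$ with $\bx\ne\bX$. By (\ref{count}), at most $e^{n(c+\delta)}$ of them have $(j,\bz)=(J,\bZ)$, and each of these matches with probability $1/(|h||k|)$. Each of the others matches with probability $1/(|g||h||k|)$. Hence, by (\ref{list}), (\ref{c3}) and (\ref{c4}),
\begin{equation}
\Pr(E_3)\le\frac{e^{n(c+\delta)}}{|h||k|}+\frac{\mathbb{E}|\mathcal{L}|}{|g||h||k|}\le e^{-3n\delta}+2e^{-n\delta}
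\end{equation}
For all large $n$, we can thus fix the random choices so that the probability of failure is at most $\epsilon/2$.

\emph{Selection of the codewords}: Call $(j,\bx)$ \emph{good} if, given $(J,\bX)=(j,\bx)$, the probability of failure is at most $\epsilon$. By Markov's inequality, the good pairs have total probability at least $1/2$. For a good pair, $(\bu_j,\bx)$ is typical, so its probability is
\begin{equation}
p(\bx|\bu_j)/N\le e^{-n(a-4\delta)}
\end{equation}
No $\bx$ belongs to two good pairs: the distribution of $\hat{\jmath}$ is determined by the input $\bx$, and it cannot give probability above $1/2$ to two values. There are therefore at least $\frac12e^{n(a-4\delta)}$ distinct inputs that the receiver recovers with probability at least $1-\epsilon$.

By (\ref{c1}), $|k|\le2e^{n(a-R)}$, so at least $\frac14e^{n(R-4\delta)}$ of these inputs share one value of the label $k$. Take them as the codewords and build that value into the decoder. The resulting code has $P_e\le\epsilon$, and it satisfies (\ref{rates}) for $\delta=\eta/5$ and all large $n$.

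\section{The Converse}\label{conv}
Take a code with $P_e\le\epsilon<1/2$ that satisfies (\ref{rates}). As in \cite{KU}, let $Z\triangleq g(Y^n)$ and $U_i\triangleq(Y^{i-1},X_{i+1}^n)$. Given $(U_i,X_i)$, the outputs $Y_i,\dots,Y_n$ are independent, with $Y_l\sim p(\cdot|X_l)$. Since $U_i$ contains $Y^{i-1}$ and $X_{i+1}^n$, the tuple $(U_i,X_i,Y_i,Z)$ has the form (\ref{form}). So does $(U,X,Y,Z)$, where $U=(Q,U_Q)$, $X=X_Q$, $Y=Y_Q$, and $Q$ is uniform on $[n]$ and independent of everything else. We evaluate $a,b,c$ for this last tuple.

The sequences $V_i\triangleq(Y^i,X_{i+1}^n)$ pass from $V_0=X^n$ to $V_n=Y^n$ one letter at a time, with $V_{i-1}=(U_i,X_i)$ and $V_i=(U_i,Y_i)$. Writing $a=H(Y)+H(X|U)-H(Y|U)$, we have
\begin{align}
na&=nH(Y)+\sum_{i=1}^n\big[H(V_{i-1})-H(V_i)\big]=nH(Y)+H(X^n)-H(Y^n)\ge H(X^n)\label{sa}\\
nb&=\sum_{i=1}^n\big[H(Z|V_{i-1})-H(Z|V_i)\big]=H(Z|X^n)\label{sb}\\
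nc&=\sum_{i=1}^nH(X_i|U_i,Z)\le\sum_{i=1}^nH(X_i|X_{i+1}^n,Z)=H(X^n|Z)\label{sc}
\end{align}
where (\ref{sa}) uses $H(Y^n)\le nH(Y|Q)\le nH(Y)$, and (\ref{sb}) uses $H(Z|Y^n)=0$.

Write $h$ for $h(X^n)$ and put $\Delta=\ln2+\epsilon\ln M$. Fano's inequality gives $H(W|Z,h)\le\Delta$. Therefore $H(X^n|Z,h)\le\Delta$ and, by data processing, $I(X^n;Z,h)\ge\ln M-\Delta$. It follows that
\begin{align}
\ln M-\Delta&\le H(X^n)\le na\label{f1}\\
\ln|g|&\ge H(Z|X^n)=nb\label{f2}\\
\ln|h|&\ge I(X^n;h|Z)\ge H(X^n|Z)-\Delta\ge nc-\Delta\\
\ln|g|+\ln|h|&\ge H(Z,h)=I(X^n;Z,h)+H(Z|X^n)\ge\ln M-\Delta+nb
\end{align}
By (\ref{f1}), $(1-\epsilon)\ln M\le\ln2+n\ln|\mathcal{X}|$, so $\Delta/n\to0$ as $\epsilon\to0$ and $n\to\infty$. An achievable triple thus satisfies (\ref{c1})--(\ref{c4}) up to an arbitrarily small error.

It remains to reduce the alphabets without changing $a,b,c$. We use Carath\'eodory's theorem for cones: a nonnegative combination of vectors in $\mathbb{R}^d$ is a nonnegative combination of at most $d$ of them.
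\begin{enumerate}
\item Keep $p(x,y,z|u)$ fixed and change the weights $p(u)$, preserving the averages of the $|\mathcal{X}|+3$ quantities
\[
\big(p(x|u)\big)_{x\in\mathcal{X}},\quad H(X|U=u)-H(Y|U=u),\quad I(Z;Y|X,U=u),\quad H(X|Z,U=u)
\]
At most $|\mathcal{X}|+3$ values of $u$ are needed. Since $p(x)$ is preserved, the new weights sum to $1$ and $H(Y)$ is unchanged. Hence (\ref{form}) and $a,b,c$ are preserved.
\item For each $u$, we have $p(x,y,z|u)=p(z|u)p(y|u,z)p(x|u,y)$. Change only the weights $p(z|u)$, preserving the averages of the $|\mathcal{Y}|+2$ quantities
\[
\big(p(y|u,z)\big)_{y\in\mathcal{Y}},\quad H(X|U=u,Z=z),\quad H(Y|X,U=u,Z=z)
\]
This preserves $p(u,x,y)$ and the Markov chain $X-(U,Y)-Z$, hence (\ref{form}) and $a$. It also preserves $c$ and $b=H(Y|U,X)-H(Y|U,X,Z)$. For each $u$, at most $|\mathcal{Y}|+2$ values of $z$ remain. We rename them as elements of $[|\mathcal{Y}|+2]$ separately for each $u$, which is harmless because $b$ and $c$ are conditioned on $U$.
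\end{enumerate}
The distributions (\ref{form}) on alphabets of the sizes in (\ref{card}) form a compact set, on which $a,b,c$ are continuous. Letting the error tend to zero and taking a limit point gives (\ref{c1})--(\ref{c4}) exactly. This completes the proof of Theorem \ref{main}.

\section{Remarks}\label{remarks}
\begin{enumerate}
\item Kang and Ulukus \cite{KU} reach one corner point with a three-part message, a superposition code, a conditional rate distortion code and a Markov lemma step. Time sharing gives the rest of the region. Lee and Chung \cite[Section IV]{LC} avoid time sharing through random binning and joint decoding. Even when specialized to the diamond channel, their proof draws codebooks for $U$, $X$ and $Z$, and invokes the covering, packing, conditional typicality and joint typicality lemmas.

We keep the combination of DAF and CAF used in \cite{KU}, which goes back to Cover and El Gamal \cite[Theorem 7]{CE}, and we bin and decode jointly as in \cite{LC}. The simplification comes from two changes. Exact sampling removes the codebook for $Z$, the covering lemma and the Markov lemma, so that weak typicality with one parameter is enough. Selecting the codewords by counting removes the codebook for $X$, the splitting of the message and the analysis of coinciding codewords.

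\item Both devices have precedents. Lemma \ref{race} is the finite form of the Poisson functional representation of Li and El Gamal \cite{LE}. Li and Anantharam \cite{LA} developed it into a method for coding theorems, and Liu and Li \cite{LL} applied it to relay networks. We need none of their matching or refinement lemmas, because the labels are independent of the list $\mathcal{L}$ and only its expected size matters. Extracting a channel code from a source code by fixing a bin index is classical \cite[Sections 3.1 and 3.2]{CK}; see also \cite{YAG}. Kang and Ulukus \cite[Section 4]{KU} observed that their achievability could be derived along such lines from the source coding theorem of Kaspi and Berger \cite{KB}. Section \ref{ach} is a direct argument in that spirit and does not use that theorem.

\item The converse is a shortening of the one in \cite{KU}, with the same auxiliary variables. Relations (\ref{sa}) and (\ref{sb}) occur within that proof and are isolated in \cite[Lemma 3]{LC}. Telescoping in place of the sum identity of Csisz\'ar and K\"orner is a known device; see Kramer \cite{Kramer}. Here the sequences $V_i$ give both relations at once, and (\ref{f2}) replaces the longest chain of inequalities in \cite{KU}. The reduction of the alphabets is the usual support argument, applied to $Z$ separately for each value of $U$.

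\item Section \ref{ach} never uses (\ref{c2}), so deleting that condition does not change the region. This agrees with \cite{LC}, whose bounds contain no separate condition on $R_1$. Also, every selected codeword has error probability at most $\epsilon$, so Theorem \ref{main} holds for the maximal error criterion as well.
\end{enumerate}

\end{document}
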